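# How Much Exposure to Rare Events Does Robust Temporal Difference Learning Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\kappa$-operator of Klima, Bloembergen, Kaisers and Tuyls lets a tabular agent learn to withstand an attacker who takes control with probability $\kappa$, although no attack occurs in training. We determine how far this guarantee extends in finite MDPs with discount $\gamma<1$. The answer depends on the *exposure* $m$, the probability per step with which the agent may try the attacker's action itself. Let $m_-<m_+$ be the roots of $z^2-(1-\gamma^2+2\gamma^2\kappa)z+\gamma^2\kappa^2$.

First, consider Q($\kappa$) with linear features and fully supported, rank-based exploration. It stays bounded for all communicating MDPs and all features if and only if it plays the worst-ranked action with probability at least $m_-$ and leaves the greedy action with probability at most $m_+$. Second, for $0<\kappa<1$ we find the best exponent of the time $T$ in the robust regret, over all algorithms whose regret is polynomial in the numbers of states and actions. The exponent is $1/2$ exactly when $m\ge m_-$. It is $2/3$ at $m=0$, and takes every value in between according to an explicit formula.

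## 1 Introduction

A controller for a power grid or a traffic network should be ready for an attack before the first one happens. Klima et al. [1] achieve this by changing the target of temporal difference (TD) learning. Their method Q($\kappa$) values a state at $(1-\kappa)\max_aQ(s,a)+\kappa\min_aQ(s,a)$, and they prove that it converges to the robust Q-function without observing any attack.

That proof needs a table, and infinitely many visits to each of its entries. The agent learns what an attack would do by occasionally playing the bad action itself, and in the limit any positive rate of doing so is enough. In a critical domain this rate should be small. We ask how small it can be once we also want function approximation, or a guarantee after finitely many steps.

Both questions lead to the same critical exposure $m_-$.

* **Stability.** For monotone, homogeneous, non-expansive targets and rank-based exploration, we give a necessary and sufficient condition for linear TD learning to stay bounded on every finite communicating MDP. When it fails, the method diverges almost surely with a single feature. For $\kappa=0.1$, $\gamma=0.99$ and four actions, it fails for $\epsilon$-greedy Q($\kappa$) at *every* $\epsilon\in(0,1]$.
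* **Regret.** Below $m_-$, no algorithm has regret $\mathrm{poly}(|S|)\sqrt T$. We prove a lower bound of order $T^{(2p-2)/(3p-2)}$, up to logarithms, on MDPs with $O(\log^2T)$ states. Here $p$ is an explicit function of $(\kappa,\gamma,m)$. We give an algorithm that attains this exponent on all finite MDPs.

Sections 2 and 3 cover earlier work and notation. Section 4 sets up the model, Section 5 contains the proofs, Section 6 evaluates the thresholds, and Section 7 discusses their scope.

## 2 Related Work

In **action-robust reinforcement learning**, the objective of [1] also appears in Gaskett [2] and Tessler et al. [3]. The closest finite-time result is that of Liu et al. [4], who obtain minimax $\sqrt T$ regret in the episodic case. Their learner simulates the attacker at the full rate $\kappa$ and is not charged for it. We treat the discounted case at every rate of simulation. Our algorithm takes its optimistic agent and pessimistic attacker from theirs.

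In **online distributionally robust learning**, Lu et al. [5] and He et al. [6] prove hardness when the adversary can steer the system into states that the learner can hardly reach. In our setting the learner can reach whatever the attacker can, but pays regret for going there. This trade-off is familiar from **partial monitoring**, where finite games have exponent $0$, $1/2$, $2/3$ or $1$ [7]. Slow rates caused by heavy-tailed likelihood ratios are known in **off-policy evaluation** [8], and Rényi divergences are a standard measure of such tails [9].

With **linear function approximation**, off-policy TD learning can diverge [10, 11]. Our counterexample repeats the growing-feature mechanism of [11] along a tree. Second-moment conditions for convergence [12, 13] involve the features and the stationary distribution. The closest conditions that hold for all features concern ordinary Q-learning. Meyn [14] proves boundedness under a smoothed $\epsilon$-greedy rule when $\epsilon<(1-\gamma)^2/((1-\gamma)^2+\gamma^2)$, and Liu, Xie and Zhang [15] add mean-square bounds. At $\kappa=0$ our theorem handles the unsmoothed rule and gives the exact threshold $\epsilon\le(1-\gamma^2)|A|/(|A|-1)$.

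## 3 Background

An MDP has finite sets $S$ and $A$ with $|A|\ge2$, a transition kernel $P$, rewards in $[0,1]$ with means $r(s,a)$, and a discount $\gamma\in(0,1)$. It is *communicating* if every state can be reached from every other. We use $\kappa\in[0,1)$ for the attack probability, written $\varkappa$ in [1]. For $q\in\mathbb R^A$ put
$$V^\kappa(q)=(1-\kappa)\max_aq(a)+\kappa\min_aq(a).$$
The robust optimal values solve $Q^\star=r+\gamma PV^\star$ with $V^\star(s)=V^\kappa(Q^\star(s,\cdot))$. The values of a stationary policy $\pi$ under the worst attack solve $Q^\pi=r+\gamma PV^\pi$ with
$$V^\pi(s)=(1-\kappa)\sum_a\pi(a|s)Q^\pi(s,a)+\kappa\min_aQ^\pi(s,a).$$
Both are fixed points of monotone contractions, and $Q^\pi\le Q^\star$. Hence
$$V^\star(s)-V^\pi(s)\ge(1-\kappa)\sum_a\pi(a|s)\Big[\max_{a'}Q^\star(s,a')-Q^\star(s,a)\Big].\tag{1}$$
We write $d(x\|y)$ for the Kullback–Leibler divergence between coins of bias $x$ and $y$.

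## 4 Learning under Limited Exposure

For intuition, think of an agent on a ledge of length $L$, where the outcome depends on how often it is pushed. Pushes occur at rate $m$ in training and at rate $\kappa$ after deployment. The likelihood ratio between the two has second moment $(1+\chi(m))^L$, where
$$\chi(z)=\frac{(\kappa-z)^2}{z(1-z)},\qquad 1+\chi(z)=\frac{(1-\kappa)^2}{1-z}+\frac{\kappa^2}{z}.$$
Discounting shrinks squared errors at the far end by $\gamma^{2L}$. We therefore expect a change of behaviour when $\gamma^2(1+\chi(m))$ crosses one.

Let $m_-<m_+$ be the roots of $z^2-(1-\gamma^2+2\gamma^2\kappa)z+\gamma^2\kappa^2$. Clearing denominators shows that, for $z\in(0,1)$,
$$\gamma^2(1+\chi(z))\le1\iff m_-\le z\le m_+.\tag{2}$$
If $\kappa>0$ then $0<m_-<\kappa<m_+<1$. If $\kappa=0$ the roots are $0$ and $1-\gamma^2$.

### 4.1 Formal Model of Linear TD Methods

A *method* is a pair $(V,\mu)$.

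* The *target* $V:\mathbb R^A\to\mathbb R$ is monotone, is a non-expansion in the maximum norm, and satisfies $V(cq)=cV(q)$ for $c\ge0$.
* The *behaviour* $\mu(\cdot|q)$ is a distribution of full support on $A$ that depends only on the ordering of the entries of $q$.

Given features $\phi(s,a)\in\mathbb R^D$, let $Q_t=\phi^\top\theta_t$. The method draws $a_t\sim\mu(\cdot|Q_t(s_t,\cdot))$ and sets
$$\theta_{t+1}=\theta_t+\alpha_t\big[r_t+\gamma V(Q_t(s_{t+1},\cdot))-Q_t(s_t,a_t)\big]\phi(s_t,a_t).$$
Step sizes $\alpha_t\in(0,1]$ are deterministic and non-increasing, with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$.

The method is *stable* if $\sup_t\|\theta_t\|<\infty$ with probability one (w.p.1) for all finite communicating MDPs with action set $A$ and discount $\gamma$, and all features, initial weights and step sizes. Its *gain* is
$$G=\sup_{q\ne0}\frac{|V(q)|}{\|q\|_\mu},\qquad \|q\|_\mu^2=\sum_a\mu(a|q)\,q(a)^2 .$$

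### 4.2 Formal Model of Regret

Here $0<\kappa<1$, and the learner follows one trajectory of an unknown MDP without attacks. At step $t$ it announces a stationary policy $\pi_t$ and draws an *intended* action from $\pi_t(\cdot|s_t)$. It then draws the executed action from any distribution that gives each *other* action probability at most $m$. We call this a learner with *exposure* $m$. Its regret is
$$\mathrm{Reg}(T)=\mathbb E\sum_{t<T}\big[V^\star(s_t)-V^{\pi_t}(s_t)\big].$$
Each term is the loss if learning stopped and attacks began at that moment.

At $m=0$ the learner executes what it announces, as in [5, 6]. Exposure $m=\kappa$ permits the simulated attacks of [4]. The $\epsilon$-greedy agent of [1], announcing its greedy policy, has exposure $\epsilon/|A|$.

To define the regret exponent, first let $0<m\le m_-$. Put $\rho(1)=\kappa/m$ and $\rho(0)=(1-\kappa)/(1-m)$. Define $p\in[2,\infty)$, with conjugate $p'=p/(p-1)$, by
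$$(1-m)\big(\gamma\rho(0)\big)^{p'}+m\big(\gamma\rho(1)\big)^{p'}=1.\tag{3}$$
There is exactly one solution. Indeed, the $L^{p'}$ norm of $\gamma\rho$ increases continuously and strictly in $p'$, equals $\gamma$ at $p'=1$, and is at least $1$ at $p'=2$ by (2). Equation (3) says that $(\gamma\rho)^{p'}$ is the density, relative to the $m$-coin, of another coin. We call its bias $\nu$. Since $p'>1$, comparing odds gives $m<\kappa<\nu<1$.

Set $p=2$ for $m>m_-$ and $p=\infty$ for $m=0$. Finally, let
$$\beta=\frac{2p-2}{3p-2},\qquad\text{with }\beta=\tfrac23\text{ when }p=\infty.\tag{4}$$
Then $\beta=1/2$ exactly when $m\ge m_-$. Also $p$ is continuous in $m$ and tends to infinity as $m\to0$, so $\beta$ takes every value in $[1/2,2/3]$.

## 5 Theoretical Analysis

We first characterise stability and apply the result to the methods of [1]. We then prove the lower bound on regret and show that its exponent is attained.

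### 5.1 Stability with Linear Features

We use the following form of the theorem of Robbins and Siegmund [16].

**Lemma 5.1.** *Let $X_j,Z_j\ge0$ be adapted to $(\mathcal F_j)$, and let $c_j\ge0$ be summable constants. If $\mathbb E[X_{j+1}|\mathcal F_j]\le(1+c_j)X_j+c_j-Z_j$, then w.p.1 $X_j$ has a finite limit and $\sum_jZ_j<\infty$.*

**Theorem 5.2.** *A method as defined in Section 4.1 is stable if and only if $\gamma G\le1$. More precisely:*

1. *If $\gamma G\le1$ and the MDP is finite and communicating, then $\limsup_t\|Q_t\|_\infty\le C$ w.p.1, for a constant $C$ independent of $\theta_0$ and the step sizes. Also $\sup_t\mathbb E\|\theta_t\|^2<\infty$.*
2. *If $\gamma G>1$, there is a finite deterministic communicating MDP with zero rewards and one feature on which $\theta_t\to\infty$ w.p.1, for every $\theta_0>0$ and all step sizes as in Section 4.1.*

*Proof. Boundedness.* The component of $\theta_t$ orthogonal to the features never changes, so we may assume that they span $\mathbb R^D$. Then $c_0\|\theta\|^2\le\|\phi^\top\theta\|_\infty^2\le C_0\|\theta\|^2$ for some $c_0,C_0>0$. Let $N_t=1+\|\theta_t\|^2$, and let $\mathcal F_t$ be the history up to $s_t$.

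Fix a multiple $k$ of $|S|$, to be chosen below. Constants in $O(\cdot)$ may depend on $k$, but not on $t$ or the sample path. Since $\|\theta_{i+1}-\theta_i\|=O(\alpha_i\sqrt{N_i})$, we have
$$\|\theta_i-\theta_t\|=O(\alpha_t\sqrt{N_t})\qquad(t\le i\le t+k).\tag{5}$$
Write $y_i=Q_i(s_i,a_i)$, $z_i=\gamma V(Q_i(s_i,\cdot))$ and $z_i'=\gamma V(Q_i(s_{i+1},\cdot))$. Expanding the square gives
$$N_{i+1}-N_i=\alpha_i\big[2r_iy_i+z_i'^2-y_i^2-(z_i'-y_i)^2\big]+O(\alpha_t^2N_t).$$
By (5), $z_i'^2=z_{i+1}^2+O(\alpha_tN_t)$. Let $\eta_t=\alpha_t^2+\alpha_t-\alpha_{t+k}$, which is summable. Summing over $t\le i<t+k$,
$$N_{t+k}-N_t\le\alpha_t\Big[2k\sqrt{C_0N_t}+C_0N_t+\sum_i(z_i^2-y_i^2)-\sum_i(z_i'-y_i)^2\Big]+O(\eta_tN_t).\tag{6}$$
Here $C_0N_t$ accounts for the single boundary term $z_{t+k}^2$.

The first sum has non-positive conditional mean, because $\gamma G\le1$ gives
$$z_i^2\le\|Q_i(s_i,\cdot)\|_\mu^2=\mathbb E[y_i^2|\mathcal F_i].$$

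For the second sum, take a state-action pair that maximises $|Q_t|$. There are finitely many orderings, so $\mu$ is bounded below. As the MDP is communicating, this pair is played in any $|S|$ consecutive steps with conditional probability at least some constant $p_0>0$. Whenever it is played, (5) and $|V(q)|\le\|q\|_\infty$ give
$$(z_i'-y_i)^2\ge(1-\gamma)^2c_0(N_t-1)-O(\alpha_tN_t).$$

Choose $k$ with $(k/|S|)\,p_0(1-\gamma)^2c_0\ge C_0+2$, and put $B=(k^2+1)C_0+2$. Using $2k\sqrt{C_0N_t}\le N_t+k^2C_0$ in (6), we obtain
$$\mathbb E[N_{t+k}|\mathcal F_t]\le(1+O(\eta_t))N_t-\alpha_t(N_t-B).\tag{7}$$
Thus $\mathbb EN_{t+k}\le(1+O(\eta_t))\max(\mathbb EN_t,B)$, which proves the mean-square bound.

Now let $\psi_t=(\log(N_t/B))_+$ and $h=\log(N_{t+k}/N_t)$. We have $h\le N_{t+k}/N_t-1$, and $|h|=O(\alpha_t)$ for large $t$ by (5). The inequality $(x+h)_+^2\le x_+^2+2x_+h+h^2$, together with (7) and $2\psi\le1+\psi^2$, yields
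$$\mathbb E[\psi_{t+k}^2|\mathcal F_t]\le(1+O(\eta_t))\psi_t^2+O(\eta_t)-2\alpha_t\psi_t(1-e^{-\psi_t}).$$
Apply Lemma 5.1 along multiples of $k$. Since $\sum_j\alpha_{jk}=\infty$, the limit of $\psi_{jk}$ must be zero. By (5), $\limsup_tN_t\le B$ w.p.1. ∎

*Proof. Divergence.* Choose $q$ with $\gamma|V(q)|>\|q\|_\mu$. If $V(q)>0$, replace $q$ entrywise by $\max(q,0)+\delta e^q$. Otherwise replace it by $\min(q,0)-\delta e^{-q}$. Both maps preserve the ordering, and by monotonicity neither decreases $|V(q)|$. For small $\delta>0$ the strict inequality therefore persists. After rescaling, $\|q\|_\mu=1$, $v:=|V(q)|>1/\gamma$, and every entry of $q$ has the sign of $V(q)$.

Fix $L$ with $(L-1)(\gamma v-1)>1$. The states are the words over $A$ of length less than $L$. An action appends itself to the word, except that words of length $L-1$ return to the empty word, which is the initial state. Rewards are zero, so $\theta=0$ represents the true values exactly. Put
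$$x(a_1\cdots a_j)=c\prod_{i\le j}|q(a_i)|,\qquad\phi(s,a)=x(s)\,q(a),$$
with $c>0$ so small that $|\phi|\le1/2$.

While $\theta_t>0$, the actions are independent with law $\mu(\cdot|q)$. Writing $\phi_t=\phi(s_t,a_t)$, the update is
$$\theta_{t+1}=\theta_t(1+\alpha_th_t),\qquad h_t=\gamma v\,x(s_{t+1})|\phi_t|-\phi_t^2.$$
Since $|h_t|\le1/2$, the weight stays positive. Moreover $\mathbb E\phi_t^2=c^2$ at every step.

In the first $L-1$ steps of a round we have $x(s_{t+1})=|\phi_t|$, so $h_t=(\gamma v-1)\phi_t^2$. In the last step, $h_t\ge-\phi_t^2$. The sums of $h_t$ over rounds are therefore i.i.d., bounded and of positive mean.

Replacing each $\alpha_t$ by its value at the start of the round changes the partial sums of $\sum\alpha_th_t$ by a bounded amount. The centred part of the resulting series converges w.p.1 because $\sum\alpha_t^2<\infty$, while its mean tends to infinity. Hence
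$$\log\theta_T\ge\log\theta_0+\sum_{t<T}(\alpha_th_t-\alpha_t^2)\to\infty\quad\text{w.p.1.}\qquad∎$$

### 5.2 Thresholds for Single- and Multi-Agent Methods

Rank the actions by value, breaking ties in a fixed order.

**Corollary 5.3.** *With linear features and stability as in Section 4.1:*

1. *Suppose Q($\kappa$) plays each rank with a fixed positive probability. Let $1-\bar m$ be the probability of the best rank and $m$ that of the worst. The method is stable if and only if $m\ge m_-$ and $\bar m\le m_+$. For $\epsilon$-greedy behaviour with $0<\epsilon\le1$, this reads*
$$|A|\,m_-\le\epsilon\le\frac{|A|}{|A|-1}\,m_+.$$
2. *For $0<\epsilon\le1$, $\epsilon$-greedy Expected SARSA($\kappa$) is stable if and only if*
$$\frac{\epsilon}{|A|}\ge\frac{\gamma^2\kappa^2}{1-\gamma^2+\gamma^2\kappa^2}.$$

*Proof. Q($\kappa$).* Suppose $V^\kappa(q)<0$. Put $x=-\min q$ and $y=(-\max q)_+\le x$. Then
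$$|V^\kappa(q)|\le(1-\kappa)y+\kappa x,\qquad\|q\|_\mu^2\ge(1-m)y^2+mx^2.$$
If $m\ge\kappa$, the first bound is at most $(1-m)y+mx\le\|q\|_\mu$. If $m<\kappa$, Cauchy–Schwarz bounds $V^\kappa(q)^2/\|q\|_\mu^2$ by $1+\chi(m)$. This value is attained when one entry is $-\kappa/m$ and all others are $-(1-\kappa)/(1-m)$.

Suppose $V^\kappa(q)>0$. Put $x=\max q$ and $y=(\min q)_+\le x$. Then
$$V^\kappa(q)\le(1-\kappa)x+\kappa y,\qquad\|q\|_\mu^2\ge(1-\bar m)x^2+\bar my^2.$$
In the same way, the squared ratio is at most $1$ if $\bar m\le\kappa$, and at most $1+\chi(\bar m)$ otherwise. The latter is attained when one entry is $(1-\kappa)/(1-\bar m)$ and all others are $\kappa/\bar m$. Now apply (2) and Theorem 5.2.

*Expected SARSA($\kappa$).* The target is
$$V(q)=(1-\kappa)\big[(1-\epsilon)\max q+\epsilon\operatorname{mean}q\big]+\kappa\min q,$$
which meets the requirements of Section 4.1. Let $m=\epsilon/|A|$, let $b$ be the worst-ranked action, and let $f=1-\kappa+(\kappa/m)\mathbf 1_b$. Then $V(q)=\sum_a\mu(a|q)f(a)q(a)$. Cauchy–Schwarz gives $G^2\le1+\kappa^2(1-m)/m$, with equality at $q=-f$. Rearranging $\gamma G\le1$ gives the claim. ∎

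With two actions and $0<\kappa\le1/2$, Q($\kappa$) with $\epsilon=2\kappa$ is stable at every discount. The two-agent version has no such choice. Its target on joint actions is [1]
$$V(q)=(1-\kappa)\max_{a_1,a_2}q+\frac\kappa2\min_{a_1}\max_{a_2}q+\frac\kappa2\min_{a_2}\max_{a_1}q.$$

**Corollary 5.4.** *Let each agent have $n\ge2$ actions, and let behaviour be $\epsilon$-greedy on joint actions with $0<\epsilon\le1$. If linear two-agent Q($\kappa$) is stable, then*
$$\frac{n^2}{2n-1}\,m_-\le\epsilon\le\frac{n}{n-1}(1-\gamma^2).$$
*For fixed $\kappa>0$ and $\gamma$ close enough to one, no $\epsilon$ satisfies both inequalities.*

*Proof.* The target meets the requirements of Section 4.1. The identity matrix has $V(q)=1$ and $\|q\|_\mu^2=1-\epsilon+\epsilon/n$, which gives the right inequality.

Let $m=\epsilon(2n-1)/n^2$ and suppose $m<m_-$. Take $q=-\kappa/m$ on the first row and column, and $q=-(1-\kappa)/(1-m)$ elsewhere. Then $V(q)^2/\|q\|_\mu^2=1+\chi(m)>\gamma^{-2}$, so the method is unstable. Finally, $m_-\to\kappa$ as $\gamma\to1$. ∎

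### 5.3 A Regret Lower Bound for All Learners

Divergence is a property of one update rule. We now show that the same exposure $m_-$ also limits every other algorithm.

**Theorem 5.5.** *Fix $\kappa,\gamma\in(0,1)$ and $m\in[0,1]$, and let $\beta$ be given by (4). There is $c>0$ such that for every $T\ge2$, every $|A|\ge2$ and every learner with exposure $m$, some MDP with $O(\log^2T)$ states has*
$$\mathrm{Reg}(T)\ge c\,T^\beta/(\log T)^{3/2}.$$
*The transitions of this MDP are deterministic and may be revealed to the learner.*

*Proof. Construction.* Take integers $1\le J\le L$ and a number $0<\xi\le1/10$. The states are a start state $o$, a *ledge* $\{(i,j):0\le j\le i\le L\}$, and a *corridor* $w_0,\dots,w_L$. Call action 1 *risky* and all other actions *safe*.

* At $o$, action 1 leads to $(0,0)$ and the others lead to $w_0$. The reward is 0.
* At $(i,j)$ with $i<L$, a safe action pays 1 and leads to $(i+1,j)$. The risky action pays 0 and leads to $(i+1,j+1)$.
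* At $w_i$ with $i<L$, the rewards are the same as on the ledge, and all actions lead to $w_{i+1}$.
* At level $L$, all actions return to $o$ and pay a Bernoulli reward. Its mean is $1/2\pm\xi$ in the *critical* cells $(L,j)$ with $j\ge J$, and $1/2$ elsewhere.

The two signs give two MDPs, with regrets $\mathrm{Reg}_+$ and $\mathrm{Reg}_-$. Each round lasts $L+2$ steps.

Backward induction on $i$ shows that safe actions beat the risky one by at least $1-\xi\ge1/2$ at every level $i<L$, and that
$$V^\star(i,j)-V^\star(w_i)=\pm\xi\gamma^{L-i}\Pr[j+\mathrm{Bin}(L-i,\kappa)\ge J].$$
At $o$, action 1 is therefore better or worse than the others, according to the sign, by
$$\Delta=\xi\gamma^{L+1}\Pr[\mathrm{Bin}(L,\kappa)\ge J].$$

*Information.* Suppose that $n\ge T^\beta$ satisfies
$$T\Pr[\mathrm{Bin}(L,m)\ge J]\le n,\tag{8}$$
and set $\xi=1/(10\sqrt n)$. We may assume $\mathrm{Reg}_+\le(1-\kappa)n$, since otherwise we are done.

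By (1), under the plus sign the learner intends the risky action at ledge states with $i<L$ at most $2n$ times in expectation. A round without such an intention reaches a critical cell only if at least $J$ of its $L$ ledge moves are unintended risky actions. Each of these has conditional probability at most $m$, so their number is stochastically dominated by $\mathrm{Bin}(L,m)$. By (8), the expected number of visits to critical cells is at most $3n$.

Only those visits distinguish the two MDPs, and $d(\frac12+\xi\|\frac12-\xi)\le16\xi^2$. By the chain rule, the laws of the history have divergence at most $48n\xi^2<1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

At each visit to $o$, the probabilities of intending a wrong action in the two MDPs thus add up to at least $1/2$. By (1),
$$\mathrm{Reg}_++\mathrm{Reg}_-\ge\frac{(1-\kappa)\,T\Delta}{2(L+2)}.\tag{9}$$

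*Parameters.* If $m\ge m_-$, take $L=J=1$ and $n=T$. If $m=0$, take $L=J=1$ and $n=T^{2/3}$. In both cases (8) holds, and (9) is of order $T/\sqrt n=T^\beta$.

Now let $0<m<m_-$ and $I=d(\nu\|m)>0$. By the definition of $\nu$, we have $I=p'\,\mathbb E_\nu\log(\gamma\rho)$. Hence
$$d(\nu\|\kappa)=I-\mathbb E_\nu\log\rho=I/p+\log\gamma.\tag{10}$$
Take $n=T^\beta$, $L=\lceil(1-\beta)(\log T)/I\rceil$ and $J=\lceil\nu L\rceil$. Chernoff's bound gives $\Pr[\mathrm{Bin}(L,m)\ge J]\le e^{-LI}\le T^{\beta-1}$, which is (8).

Stirling's formula gives $\Pr[\mathrm{Bin}(L,\kappa)=J]\ge c_1L^{-1/2}e^{-Ld(\nu\|\kappa)}$, where $c_1>0$ depends only on $\nu$ and $\kappa$. By (10), the discount cancels:
$$\Delta\ge c_1\gamma\,\xi L^{-1/2}e^{-LI/p}\ge c_2L^{-1/2}\,T^{-\beta/2-(1-\beta)/p}.$$
Definition (4) gives $1-\beta/2-(1-\beta)/p=\beta$. Since $L=O(\log T)$, inequality (9) completes the proof. ∎

### 5.4 Attaining the Exponent

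**Theorem 5.6.** *Fix $\kappa,\gamma\in(0,1)$ and $m\in[0,1]$. Given these parameters, $S$, $A$ and $T\ge2$, there is a learner with exposure $m$ such that on every finite MDP*
$$\mathrm{Reg}(T)=\tilde O\big(|S|\sqrt{|A|}\;T^\beta\big).$$
*Here $\tilde O$ hides logarithms and constants that depend on $(\kappa,\gamma,m)$.*

The learner supplements its exposure with occasional *drills*, in which it gives up reward to visit poorly known states. We use the doubling schedule of [17], exploration rewards of order $1/n$ as in [18], and a standard Hellinger comparison as in [19]. A learner may use less exposure than it is allowed, so we assume $m\le m_-$.

**Estimates.** Put
$$M=\frac1{1-\gamma},\qquad H=\lceil M\log T\rceil,\qquad\lambda=\frac{T^{\beta-1}}{2H},$$
$$\ell=(|S|+2)\log(T+1)+\log(3|S||A|).$$
An *update* occurs when the visit count of a pair $x=(s,a)$ reaches a power of two, say $n$. We then set $\hat r(x)$ and $\hat P(\cdot|x)$ to their empirical values, and set $u(x)=\min(1,\ell/n)$. Unvisited pairs have $u=1$, $\hat r=0$ and an arbitrary distribution $\hat P$.

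Let $[\,\cdot\,]$ denote clipping to $[0,M]$. Initially and after each update, solve
$$Q^+=[\hat r+3M\sqrt u+\gamma\hat PV^+],\qquad V^+(s)=V^\kappa(Q^+(s,\cdot)),$$
and let $g(s)$ maximise $Q^+(s,\cdot)$. Then solve
$$Q^-=[\hat r-3M\sqrt u+\gamma\hat PV^-],\qquad V^-(s)=(1-\kappa)Q^-(s,g(s))+\kappa\min_aQ^-(s,a),$$
and let $b(s)$ minimise $Q^-(s,\cdot)$. Both solutions are fixed points of monotone contractions.

**Actions.** A step is *free* if no drill is in progress when it begins. At a free step the learner tosses an independent coin.

* With probability $1-\lambda$, it announces $g$. It executes $b(s_t)$ with probability $m$, and $g(s_t)$ otherwise.
* With probability $\lambda$, it starts a drill. For $H$ steps it follows a Markov policy that maximises the expected $H$-step sum of $u$ under $\hat P$. At each of these steps it announces a policy that selects the executed action.

*Proof of Theorem 5.6. Confidence.* For $n$ samples, the method of types [20, Theorem 11.2.1] gives
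$$\Pr[\mathrm{KL}(\hat P\|P)>\ell/n]\le(n+1)^{|S|}e^{-\ell}.$$
We also have $\|\sqrt{\hat P}-\sqrt P\|_2^2\le\mathrm{KL}(\hat P\|P)$. Add Hoeffding's inequality for the rewards, and take a union bound over pairs and $n\le T$. With probability at least $1-1/T$, all estimates used before time $T$ then satisfy
$$|\hat r-r|\le\sqrt u,\qquad\Big|\sqrt{\hat Pf}-\sqrt{Pf}\Big|\le\sqrt{\|f\|_\infty\,u}\quad\text{for all }f\ge0.\tag{11}$$
The second inequality follows from the triangle inequality for the vectors $\sqrt{f\hat P}$ and $\sqrt{fP}$. Both are trivial when $u=1$.

Call a step *good* if it is free and its estimates satisfy (11). This is determined by the history $\mathcal F_t$ before its coin is tossed. Drills contribute at most $M\lambda HT\le MT^\beta$ to the regret, and steps violating (11) contribute at most $M$. It remains to bound the sum of $V^\star(s_t)-V^g(s_t)$ over good steps.

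*Regret of a good step.* By (11), $|\hat r+\gamma\hat Pf-r-\gamma Pf|\le3M\sqrt u$ whenever $0\le f\le M$. Monotonicity gives $Q^-\le Q^g\le Q^\star\le Q^+$. For $W=Q^+-Q^-$ we also have
$$W\le12M\sqrt u+\gamma P(V^+-V^-),$$
$$V^+(s)-V^-(s)\le(1-\kappa)W(s,g(s))+\kappa W(s,b(s)).$$
Let $\mathbb E^z_s$ refer to the true MDP started at $s$, in which independent coins select $b$ with probability $z$ and $g$ otherwise. Let $x_0,x_1,\dots$ be its state-action pairs. Iterating the two inequalities and using $\gamma^H\le1/T$,
$$V^\star(s)-V^g(s)\le12M\sum_{k<H}\gamma^k\,\mathbb E^\kappa_s\sqrt{u(x_k)}+M/T.\tag{12}$$

*Change of measure.* Let $X(s)=\mathbb E^m_s\sum_{k<H}u(x_k)$. Let $Y(s)$ be the largest expected value of this sum over all Markov policies in the true MDP. Put $\tau=1/2-1/p$. We claim that, for $k<H$,
$$\gamma^{k+1}\,\mathbb E_s^\kappa\sqrt{u(x_k)}\le Y(s)^\tau X(s)^{1/p}.\tag{13}$$
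For $m=0$ this is Jensen's inequality. For $m>0$, let $\Lambda$ be the product of $\gamma\rho$ over the first $k+1$ coins. By (3), $\Lambda^{p'}$ is the density of the $\nu$-coins relative to the $m$-coins. Writing $u$ for $u(x_k)$, the left side of (13) equals
$$\mathbb E_s^m\big[\Lambda u^\tau u^{1/p}\big]\le\big(\mathbb E_s^\nu u^{\tau p'}\big)^{1/p'}\big(\mathbb E_s^mu\big)^{1/p}\le\big(\mathbb E_s^\nu u\big)^\tau\big(\mathbb E_s^mu\big)^{1/p}.$$
The first step is Hölder's inequality. The second is Jensen's, since $0\le\tau p'\le1$. This proves (13).

*Quality of a drill.* For $0\le f\le H$, (11) implies
$$Pf\le(1+1/H)\hat Pf+(1+H)Hu,$$
and the same with $P$ and $\hat P$ exchanged. By induction on $h\le H$, the expected $h$-step sums of $u$ of any Markov policy under the two kernels differ by a factor of at most $(1+1/H)^h(1+H+H^2)\le9H^2$. Applying this twice, a drill from $s$ collects at least $Y(s)/(81H^4)$ in expectation.

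*Counting.* For the analysis, run the learner for $H$ further steps. Let $u_t$ be the current value of $u$ at the pair executed at time $t$. Define
$$U_t=\sum_{k<H}u_{t+k}+H\cdot\mathbf 1\{\text{an update occurs in steps }t,\dots,t+H-1\}.$$
A pair visited $n\ge1$ times has $u\le2\ell/n$, and there are at most $|S||A|(1+\log_2(T+H))$ updates. Hence $\sum_{t<T}U_t\le Z$ for a deterministic $Z=\tilde O(|S|^2|A|)$.

At a good step $t$, write $X_t$ and $Y_t$ for the current values of $X(s_t)$ and $Y(s_t)$. Couple the next $H$ steps with a run whose estimates are frozen at time $t$. If no update occurs, $U_t$ equals the frozen run's sum of $u$. Otherwise $U_t\ge H$, which is at least that sum.

With probability $(1-\lambda)^H\ge1/2$, no drill starts in these steps. With probability $\lambda$, one starts at once. Therefore
$$\mathbb E[U_t|\mathcal F_t]\ge\max\Big\{\frac{X_t}2,\ \frac{\lambda Y_t}{81H^4}\Big\}.$$
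Since $1/2+\tau+1/p=1$, Hölder's inequality gives
$$\mathbb E\sum_{t\text{ good}}Y_t^\tau X_t^{1/p}\le\sqrt T\Big(\frac{81H^4Z}\lambda\Big)^\tau(2Z)^{1/p}=\tilde O\big(\sqrt Z\;T^{1/2+(1-\beta)\tau}\big).$$
By (4), $1/2+(1-\beta)\tau=\beta$. Combining this with (12) and (13) proves the theorem. ∎

## 6 Numerical Values

The table evaluates our formulas for four actions and $\kappa=0.1$, as in the Cliff Walking experiments of [1]. Its last column uses their exploration rate $\epsilon=0.1$, which gives $m=0.025$. The entries are rounded, and no simulation is involved.

| $\gamma$ | $m_-$ | Stable $\epsilon$ for Q($\kappa$) | Stable $\epsilon$ for Expected SARSA($\kappa$) | $\beta$ at $m=0.025$ |
|---|---|---|---|---|
| 0.90 | 0.0248 | 0.099 to 0.436 | 0.164 to 1 | 0.50 |
| 0.95 | 0.0375 | 0.150 to 0.321 | 0.339 to 1 | 0.56 |
| 0.99 | 0.0649 | none | none | 0.64 |

With $\epsilon=\kappa=0.1$ and four actions, linear Q($\kappa$) is stable exactly when $\gamma\le\sqrt{13}/4\approx0.901$. Ordinary linear Q-learning with four actions and $\gamma=0.99$ is stable up to $\epsilon\approx0.0265$. The sufficient condition of [14] for the smoothed rule allows about $10^{-4}$.

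## 7 Discussion and Conclusion

Tabular convergence of Q($\kappa$) survives at any positive exploration rate. Worst-case stability with linear features and $\mathrm{poly}(|S|)\sqrt T$ regret both need exposure at least $m_-$, and that much can suffice for each.

The sum and product of the roots show that $m_-$ is within a factor of two of
$$\frac{\gamma^2\kappa^2}{1-\gamma^2+2\gamma^2\kappa}.$$
For $\gamma$ near one this gives two regimes. If attacks are much rarer than one per effective horizon, exposure of order $\kappa^2/(1-\gamma)$ is enough, which is far below $\kappa$. If several attacks are expected within a horizon, the agent has to rehearse them at a constant fraction of their true rate.

These are worst-case statements. Stability means boundedness, and does not assert convergence. The hard instances for regret grow with $T$, so Theorem 5.5 does not describe the asymptotics of one fixed MDP. Our results are also consistent with the tabular, undiscounted experiments of [1]. The optimal dependence of the regret on $|S|$, $|A|$ and $1-\gamma$ remains open, as does the question of whether a model-free method attains $\beta$.
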